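# The Price of Exact Inference in Adaptive Experiments for Average Treatment Effect Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many units an adaptive experiment must enroll if the error distribution of its average treatment effect (ATE) estimator is to be known exactly. Let $n$ be the sample size at which the minimized semiparametric efficiency bound gives the target variance, and let $\gamma$ be the skewness of the efficient influence function. We first show that every design, stopping rule and estimator with symmetric errors needs, in the local minimax sense, an expected sample size of at least

$$n+\tfrac43|\gamma|\sqrt n+o(\sqrt n).$$

Prescribing an asymmetric error law does not lower the worst-case cost. We then construct a sequential version of the Adaptive Augmented Inverse Probability Weighting (A2IPW) estimator whose error has an explicit symmetric law in finite samples. Exactness requires only bounded scores with a constant conditional mean, so it holds under arbitrary learners, non-convergent designs and drifting populations. When the nuisance parameters are learned at a polynomial rate faster than $t^{-1/4}$ and one constant is tuned on a negligible pilot, the estimator attains the lower bound, including its constant. We obtain tests with exactly known power and confidence sequences with exact coverage.

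## 1 Introduction

Adaptive experiments save units by learning how to assign treatments while the experiment runs. Kato, Ishihara, Honda and Narita (2020) combine an estimated Neyman allocation with the A2IPW estimator and give two kinds of guarantee. Their normal approximation is efficient but holds only in the limit. Their concentration inequality holds in finite samples but is conservative. They also let the data choose the sample size, aiming to match an oracle who knows the efficiency bound.

This paper asks what it costs to remove both the approximation and the conservatism. We seek an estimator whose error law is known exactly, whatever the nuisance parameters are.

Let $(X,Y(1),Y(0))\in\mathcal X\times[0,1]^2$ be covariates and potential outcomes with an unrestricted law $P$. The ATE is $\theta=\mathbb E[Y(1)-Y(0)]$. An experiment has two phases.

- **Step 1. Treatment-assignment phase.** In round $t$, a unit with covariate $X_t$ arrives. It receives treatment $A_t$ with probability $\pi_t(A_t\mid X_t,\mathcal H_{t-1})$, where $\mathcal H_{t-1}$ is the history, and $Y_t=Y_t(A_t)$ is observed.
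- **Step 2. ATE-estimation phase.** At an almost surely finite stopping time $N$, the experimenter reports $\widehat\theta$.

Both phases may use external randomization.

Fix a target variance $1/s$, and let $n=sV^*$, where $V^*$ is the minimized efficiency bound. We show that the mean and variance of the error can be prescribed exactly with $n+o(\sqrt n)$ units. Prescribing a symmetric law costs a further $\frac43|\gamma|\sqrt n$ units.

The cause is skewness. An efficient sequential estimator has skewness of order $n^{-1/2}$, and no transformation can remove it, because the error is unobserved. Our experiment randomizes its own precision and adds a shift correlated with that precision. This produces skewness of the opposite sign. The lower bound shows that no other device is cheaper.

### 1.1 Related Work

Hahn, Hirano and Karlan (2011) and Kato et al. (2020) minimize the efficiency bound over treatment-assignment probabilities, and Armstrong (2022) shows that the minimum binds all adaptive designs. Dai, Gradu and Harshaw (2023), Neopane, Ramdas and Singh (2024), and Li and Simchi-Levi (2026) study the second-order cost of *learning* the design. Cook, Mishler and Ramdas (2024) sharpen the time-uniform inference. For bounded means, Romano and Wolf (2000) and Martinez-Taboada and Ramdas (2026) give valid intervals of first-order optimal width. Their finite-sample guarantees are inequalities.

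Exact sequential inference begins with Stein (1945), who assumes normal data. The distribution-free version of Chow and Robbins (1965) is asymptotic. Huber (2017) obtains an exactly known law for the relative error of a bounded mean by reducing observations to coin flips, which does not adapt to their variance. Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005; Holtz, Nazarov and Peres, 2011) simulate exactly from i.i.d. coins. Li and Liu (2026) relate the cost of exactly reproducing one experiment from another to Kullback–Leibler ratios.

Our results add two things to this literature.

- **A sharp second-order bound.** We determine the deficiency of exact inference, in the sense of Hodges and Lehmann (1970), over all designs, stopping rules and estimators with symmetric errors.
- **Exactness without i.i.d. data.** The optimal procedure is exact under the martingale property alone. This robustness therefore costs nothing, even at second order.

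We borrow several tools. The product $\prod(1+iuy_t)$ is from McLeish (1974), and its Poisson randomization is the Poisson estimator used by Beskos et al. (2006). Spending a variance budget through predictable weights resembles Hadad et al. (2021). Lou, Bresler and Pananjady (2024) use nearly positive signed kernels for approximate reductions between models. Our lower bound refines the van Trees argument (Gill and Levit, 1995) with Stein's (1972) equation, along a universal least favorable submodel (van der Laan and Gruber, 2016).

### 1.2 Organization

Section 2 gives the lower bounds. Section 3 describes the experiment, and Section 4 states its properties. Section 5 treats hypothesis testing. Proofs are in the appendices.

## 2 Efficiency Bounds for Exact Inference

### 2.1 Semiparametric Efficiency Bound and Efficient Assignment Probability

In this section the units are i.i.d. We identify $P$ with the laws of $(X,Y(1))$ and $(X,Y(0))$, and define neighborhoods by total variation distance between these laws. Let $f_a(x)$ and $\sigma_a^2(x)$ be the conditional mean and variance of $Y(a)$. The efficiency bound under a treatment-assignment probability $\pi$ is

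$$V(\pi)=\mathbb E\left[\frac{\sigma_1^2(X)}{\pi(1\mid X)}+\frac{\sigma_0^2(X)}{\pi(0\mid X)}+\big(f_1(X)-f_0(X)-\theta\big)^2\right].$$

Its minimum $V^*=V^*(P)$ is attained at $\pi^*(a\mid x)=\sigma_a(x)/(\sigma_1(x)+\sigma_0(x))$, and

$$V(\pi)-V^*=\mathbb E\left[\frac{(\sigma_1(X)+\sigma_0(X))^2\,(\pi(1\mid X)-\pi^*(1\mid X))^2}{\pi(1\mid X)\,\pi(0\mid X)}\right].\tag{1}$$

The efficient influence function is

$$\psi=f_1(X)-f_0(X)-\theta+(2A-1)\frac{Y-f_A(X)}{\pi^*(A\mid X)}.$$

With $A$ drawn from $\pi^*$, put $\mu_3=\mathbb E\psi^3$ and $\gamma=\mu_3/(V^*)^{3/2}$.

An experiment has **precision $s$** if $\widehat\theta$ is unbiased with variance at most $1/s$ under every $P$. The following is a stopping-time version of the average-propensity bound of Li and Simchi-Levi (2026).

**Proposition 1 (First-order bound).** *Suppose an experiment has precision $s$ and $0<\mathbb E_PN<\infty$. Let $\bar\pi(a\mid x)=\mathbb E_P\sum_{t\le N}\pi_t(a\mid x,\mathcal H_{t-1})/\mathbb E_PN$. Then $\mathbb E_PN\ge sV(\bar\pi)\ge sV^*$.*

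### 2.2 Second-Order Bound

**Theorem 1 (Lower bound).** *Let the conditional variances under $P_0$ be bounded away from zero. Take any experiments of precision $s$, with $s\to\infty$.*

*(i) If $\widehat\theta-\theta$ is symmetric about zero under every $P$, then for every neighborhood $\mathcal U$ of $P_0$,*

$$\liminf_{s\to\infty}\ \sup_{P\in\mathcal U}\frac{\mathbb E_PN-sV^*(P)}{\sqrt{sV^*(P_0)}}\ \ge\ \frac43|\gamma(P_0)|.\tag{2}$$

*(ii) If the law of $\widehat\theta-\theta$ does not depend on $P$, then (2) holds whenever $\mathcal U$ is a neighborhood of both $P_0$ and its mirror image under $Y(a)\mapsto1-Y(a)$.*

For example, with binary outcomes and no covariates, $\mu_3=-2\theta V^*$. The extra cost is then $\frac83|\theta|\sqrt s$, or $8/3$ units for each standard error in the true effect.

## 3 Exact Adaptive Experiment

### 3.1 Step (1): Treatment-Assignment Phase

Use any assignment probabilities in $[c,1-c]$, with $c>0$, and any $[0,1]$-valued regression estimates $\widehat f_{t-1}$ built from $\mathcal H_{t-1}$. Form the A2IPW score

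$$\Psi_t=\widehat f_{t-1}(1,X_t)-\widehat f_{t-1}(0,X_t)+(2A_t-1)\frac{Y_t-\widehat f_{t-1}(A_t,X_t)}{\pi_t(A_t\mid X_t,\mathcal H_{t-1})}.$$

The scores have a known bound. Dividing them by it and rescaling $s$ leaves $n$ and $\gamma$ unchanged, so we take the bound to be one.

**Assumption 1 (Bounded unbiased scores).** *For all $t$, $|\Psi_t|\le1$ and $\mathbb E[\Psi_t\mid\mathcal H_{t-1}]=\theta$.*

This assumption also holds when the population changes over time, provided that the ATE given the past stays equal to $\theta$. All auxiliary random variables below are drawn independently of the scores.

**Target law.** Let $\ell=\log s$ and choose $k\in[1/\ell,\ell]$. Let $G$ be standard normal with density $\phi$. Let $\xi$ always denote a fresh standard normal variable conditioned on $|\xi|\le\ell$. Write $g$ for the density of

$$G\sqrt{(s+1)^{-1}+k^{1/2}s^{-5/4}\xi}.$$

The target law $F_{s,k}$ has density $(1-s^{-2})g+s^{-2}\phi$. It is symmetric and has variance exactly $1/s$.

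**State.** We maintain five numbers and a function $R$, starting from

$$(\rho,Z,B,C,D)=\Big(s,\ 0,\ \frac{s^2}{s+1},\ 0,\ \frac{ks^{3/2}}2\Big),\qquad R\equiv0.$$

For a candidate ATE $\vartheta\in[-1,1]$, the state represents

$$M_\vartheta(w)=\exp\Big\{(Z+\rho\vartheta)w+\frac B2w^2+\Gamma(w)\Big\},\qquad\Gamma(w)=\frac C3w^3+\frac D4w^4+R(w).$$

Informally, $M_\theta$ is the conditional moment generating function that $s\widehat\theta$ must have. Here $\rho$ is the weight left for future scores, $B$ is the remaining variance budget, and $C,D$ record the third and fourth cumulants still to be supplied.

Let $\widehat m$ and $\widehat\mu_j$ be the sample mean and central moments of the past scores, initially zero. Put

$$\widehat V=\max(\widehat\mu_2,\ell^{-1/2}),\qquad a=\frac B{\rho\widehat V},\qquad\widehat C=C+\rho a^2\widehat\mu_3,\qquad\widehat D=D-\rho a^3\widehat\mu_4.$$

The last two quantities forecast the final values of $C$ and $D$.

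**Sampling move.** In round $t$, draw $E_t\sim\mathrm{Exp}(1)$ and set $y_t=a(\Psi_t-\widehat m)$. If $E_t>\ell^2$, reset $E_t=\ell^2$ and $y_t=0$. Add

$$(-aE_t,\ \ aE_t\widehat m+y_t,\ \ -y_t^2,\ \ y_t^3,\ \ -y_t^4)$$

to $(\rho,Z,B,C,D)$. Add to $R(w)$ the terms of degree at least five in the series of $\log(1+y_tw)$.

**Exchange move of size $\tau$.** Set $b=2\widehat C/(3\tau)$, draw $\xi$, and add

$$(0,\ \ b\xi,\ \ \tau\xi-b^2,\ \ -\tfrac32b\tau,\ \ -\tfrac12\tau^2).$$

**Schedule.** Make a sampling move in each round. Immediately after round $t_1=\lfloor s/\ell^4\rfloor$, make an exchange of size $\tau_1=(2\widehat D-s^{4/3})^{1/2}$. Recompute $a$ and $\widehat C$, and make a second exchange of size $\tau_2=s^{2/3}$. Let $T$ be the first round after which one of the following conditions fails:

$$t<5s,\quad B\ge s^{3/7},\quad\tfrac12\le B/\rho\le2,\quad|C|\le B^{3/2}\ell^{-10},\quad|D|\le B^2\ell^{-10}.\tag{3}$$

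### 3.2 Step (2): ATE-Estimation Phase

This phase spends a few more rounds on the following exact sampler.

**Lemma 1 (Exact sampler).** *Let $q_\vartheta(z)=\phi(z-\vartheta)+r_\vartheta(z)$ be a probability density for each $\vartheta\in[-1,1]$. Suppose that $r$ is known, is five times continuously differentiable in $\vartheta$, and satisfies*

$$|r_\vartheta(z)|,\ |\partial_\vartheta^5r_\vartheta(z)|\le\tfrac12\phi(|z|+1).$$

*Under Assumption 1, starting at any stopping time and conditionally on the past, one can draw exactly from $q_\theta$. The expected number of rounds is bounded by an absolute constant.*

Taking $r=0$, averaging draws and adding normal noise gives an exact $\mathcal N(\theta,v)$ variable in $O(1+1/v)$ expected rounds.

At the final state, write $\exp\Gamma(w\sqrt{2/B})=\sum_jc_jw^j$ and define

$$\kappa(x)=\phi(x)\sum_{j\le\ell^2}c_j\mathrm{He}_j(x),$$

where $\mathrm{He}_j(x)=\mathbb E(x+iG)^j$ are the Hermite polynomials. Appendix D shows that $\kappa>0$ on $[-\ell,\ell]$. The estimator is defined as follows.

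- With probability $1-s^{-2}$, draw $U$ with density proportional to $\kappa$ on $[-\ell,\ell]$, draw $\widetilde\theta\sim\mathcal N(\theta,B/(2\rho^2))$ by Lemma 1, and report
$$\widehat\theta=\frac{Z+U\sqrt{B/2}+\rho\widetilde\theta}{s}.\tag{4}$$
- With probability $s^{-2}$, report a draw from Lemma 1, using the correction $r$ defined in (13).

The sample size $N$ counts all rounds, including those used by the sampler.

## 4 Theoretical Results about Treatment Effect Estimation

### 4.1 Exact Distribution of the Estimator

**Theorem 2 (Exact error law).** *There are absolute constants $s_0$ and $K$ such that, for all $s\ge s_0$, all $k\in[1/\ell,\ell]$ and every process satisfying Assumption 1,*

$$\widehat\theta-\theta\sim F_{s,k}\qquad\text{and}\qquad\mathbb EN\le Ks.$$

### 4.2 Expected Sample Size

Write $\mu_{j,t}=\mathbb E[(\Psi_t-\theta)^j\mid\mathcal H_{t-1}]$.

**Assumption 2 (Stability).** *There are constants $V>0$, $\mu_3$, $\mu_4$, $\varepsilon>0$ and a nonincreasing random sequence $\delta_t$ such that*

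$$|\mu_{2,t}-V|\le\delta_t^2,\qquad|\mu_{3,t}-\mu_3|+|\mu_{4,t}-\mu_4|\le\delta_t,$$

*and $\|\delta_t\|_p=O(t^{-1/4-\varepsilon})$ for every finite $p$.*

**Lemma 2 (Stability of A2IPW scores).** *Let the units be i.i.d., with $V^*>0$ and $\pi^*\in[c,1-c]$. Let $\Delta_t$ be the sum of the $L^2(P_X)$ distances of $\widehat f_{t-1}(a,\cdot)$ from $f_a$, for $a=0,1$, and of $\pi_t$ from $\pi^*$. Suppose that for some $\varepsilon'>0$, $\|\Delta_t\|_p=O(t^{-1/4-\varepsilon'})$ for every finite $p$. Then Assumption 2 holds with $V=V^*$ and $\mu_j=\mathbb E\psi^j$.*

**Theorem 3 (Expected sample size).** *Suppose that Assumption 1 holds.*

*(i) If $k$ is fixed and $\mu_{2,t}\to V>0$ almost surely, then $\mathbb EN/s\to V$.*

*(ii) If $k$ is fixed and Assumption 2 holds, then with $\lambda=2\mu_3/(3V^2)$,*

$$\mathbb EN=sV+V\Big(k+\frac{\lambda^2}k\Big)\sqrt s+o(\sqrt s).$$

*(iii) Suppose that Assumption 2 holds. Use $\lceil s^{1/3}\rceil$ pilot rounds to set $k=2|\widehat\mu_3|/(3\widehat V^2)$, clipped to $[1/\ell,\ell]$, and then run the experiment. Given the pilot, the error has exactly the law $F_{s,k}$. With $n=sV$ and $\gamma=\mu_3/V^{3/2}$, the total sample size satisfies*

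$$\mathbb EN=n+\tfrac43|\gamma|\sqrt n+o(\sqrt n).$$

*The remainders in (ii) and (iii) are uniform over processes that share the rate constants in Assumption 2 and have $V$ bounded away from zero.*

A law fixed before any data are seen thus attains the lower bound wherever $|\lambda|=k$, and costs $O(\sqrt n)$ elsewhere. A law announced after the pilot attains the bound at every skewness. In both cases the error is symmetric with variance exactly $1/s$, so Theorem 1(i) applies.

**Corollary 1 (Local minimax sample size).** *Let $\mathcal X$ be finite, and let $P_0$ have positive stratum probabilities and conditional variances. Minimize the supremum in (2) over all experiments with precision $s$ and symmetric errors. The lower and upper limits of this value as $s\to\infty$ both converge to $\frac43|\gamma(P_0)|$ as $\mathcal U$ shrinks to $P_0$.*

The next result shows that the $\sqrt n$ term is not the cost of controlling the variance.

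**Proposition 2 (Prescribing two moments).** *For large $s$, there is an estimator that is unbiased with variance exactly $1/s$ under Assumption 1 and has $\mathbb EN=sV+o(\sqrt s)$ under Assumptions 1 and 2.*

## 5 Hypothesis Testing

In this section $k$ is fixed.

### 5.1 Testing with a Single Estimate

Let $q_p(s)$ be the $p$-quantile of $F_{s,k}$, and let $z_p$ be the standard normal quantile. Reject $H_0:\theta\le\theta_0$ when $\widehat\theta-\theta_0>q_{1-\alpha}(s)$. The power function is then a known function of $\theta$ alone.

**Corollary 2 (Exact size and power).** *Fix $\alpha,\beta\in(0,1/2)$. For small $\Delta>0$, choose $s$ with $q_{1-\alpha}(s)+q_{1-\beta}(s)=\Delta$. Under Assumption 1, the test rejects with probability exactly $\alpha$ at $\theta_0$ and exactly $1-\beta$ at $\theta_0+\Delta$. If Assumption 2 also holds, then as $\Delta\to0$,*

$$\mathbb EN=n^*+O(\sqrt{n^*}),\qquad n^*=V(z_{1-\alpha}+z_{1-\beta})^2/\Delta^2.$$

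For $V=V^*$, this $n^*$ is the one-sided version of the oracle sample size in Kato et al. (2020).

### 5.2 Anytime Valid Confidence Intervals

Run the experiment repeatedly with precisions $s_i=s_0+i$. Define

$$S_j=\sum_{i\le j}s_i,\qquad\bar\theta_j=\frac1{S_j}\sum_{i\le j}s_i\widehat\theta_i,\qquad u_j=\sqrt{S_j(2\log\log S_j+5\log\log\log S_j)}.$$

**Corollary 3 (Exact time-uniform coverage).** *For each $\alpha\in(0,1)$ there is a known constant $x_\alpha$ such that, under Assumption 1,*

$$\mathbb P\big(S_j|\bar\theta_j-\theta|\le u_j+x_\alpha\text{ for all }j\big)=1-\alpha.$$

*If Assumption 2 also holds, the first $j$ runs use $n_j\sim VS_j$ units in expectation, and the half-width is asymptotic to $\sqrt{2V\log\log n_j/n_j}$.*

## 6 Conclusion

We showed that an exactly known symmetric error law costs $\frac43|\gamma|\sqrt n$ units beyond the semiparametric efficiency bound. One procedure attains this cost and remains exact whenever the scores are bounded and conditionally unbiased.

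The results have three limits. The estimator is randomized, and the threshold $s_0$ in our proof is far too large for practical use. The lower bound concerns the error law of an estimator and does not cover exact intervals of random width. We also do not know whether a law fixed before any data are seen can attain the constant at all skewnesses simultaneously.

# Appendix

A quantity is *negligible* if it is $O(s^{-K})$ for every $K$. The notation $\widetilde O$ hides powers of $\ell$.

## A Proof of Lemma 1

Round each new score to $+1$ with probability $(1+\Psi_t)/2$, and to $-1$ otherwise. By Assumption 1, these signs are i.i.d. with mean $\theta$, given the past.

**Step 1: Simulating a coin.** Let $p:[-1,1]\to[\beta,1/2]$ satisfy $|p^{(5)}|\le1$, where $\beta>0$. Jackson's theorem gives polynomials $p_j$ of degree $m_j=O((2^j/\beta)^{1/5})$, depending measurably on $p$, such that

$$\tfrac38\beta2^{-j}\le p-p_j\le\tfrac12\beta2^{-j},\qquad j\ge0.$$

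With $p_{-1}=0$, the polynomials $Q_j=2^{j+1}(p_j-p_{j-1})$ take values in $[\beta/2,1-\beta/2]$, and $p=\sum_j2^{-j-1}Q_j$.

Let $\mathcal B_nQ(\theta)$ be the expectation of $Q$ at the mean of $n$ signs. The operator $\mathcal B_n$ preserves the polynomials of degree at most $m$. On that space, Markov's inequality $\|Q''\|_\infty\le m^4\|Q\|_\infty$ gives $\|I-\mathcal B_n\|\le m^4/(2n)$.

Take $n_j=\lceil2m_j^4/\beta\rceil$. The Neumann series shows that $\mathcal B_{n_j}^{-1}Q_j$ is within $\beta/2$ of $Q_j$, so it takes values in $[0,1]$. Draw $j$ with probability $2^{-j-1}$, and output one with probability $\mathcal B_{n_j}^{-1}Q_j$ evaluated at the mean of $n_j$ signs. This is a $p(\theta)$-coin, and its expected cost is $O(\beta^{-2})$.

**Step 2: Rejection sampling.** Let $\bar q(z)=K(1+|z|)^5\phi((|z|-1)_+)$ for a large absolute $K$. For each $z$, the function $\vartheta\mapsto q_\vartheta(z)/\bar q(z)$ satisfies the conditions of Step 1 with $\beta^{-1}=e^{O(1+|z|)}$. Propose $z$ with density proportional to $\bar q$ and accept it with this coin. The acceptance probability is $1/\int\bar q$, and the expected cost of a proposal is bounded. ∎

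## B Proof of Proposition 1

Let $w_a(x)=\min\{1/\bar\pi(a\mid x),L\}$. For small $u$, define $P_u$ by multiplying the law of $X$ by $1+u(f_1-f_0-\theta)$ and the conditional law of $Y(a)$ by $1+u(2a-1)w_a(y-f_a)$. Put

$$W=\mathrm{Var}(f_1-f_0)+\sum_a\mathbb E[w_a\sigma_a^2].$$

The ATE changes by $\Delta=uW+O(u^2)$. Let $p$ and $q$ be the densities of the stopped experiment under $P$ and $P_u$. Wald's identity and $\bar\pi w_a\le1$ give

$$\mathrm{KL}(p,q)\le\mathbb E_PN\,\big(u^2W/2+O(|u|^3)\big).$$

Under any mixture of $p$ and $q$, the variance of $\widehat\theta$ is at most $1/s+\Delta^2/4$. As in Nishiyama and Sason (2020), Taylor's formula and Cauchy–Schwarz give

$$\mathrm{KL}(p,q)=\int_0^1(1-t)\int\frac{(p-q)^2}{q+t(p-q)}\,dt\ge\frac{\Delta^2}{2/s+\Delta^2/2}.$$

Letting $u\to0$ yields $\mathbb E_PN\ge sW$. Now let $L\to\infty$. ∎

## C Proof of Theorem 1

The error law is an average of posterior laws, each of which is slightly skewed. We detect this skewness with the odd function

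$$h(y)=\frac65\Big(y-e^{5/3}\,\frac{\sin\omega y}{\omega}\Big),\qquad\omega^2=\frac{10}3.$$

Note that $\mathbb Eh'''(G)=4$.

### C.1 Two Inequalities

**Lemma 3.** *For $m\in\mathbb R$ and $v>0$, the function $H(m,v)=\mathbb Eh(m+\sqrt v\,G)$ satisfies*

$$|H(m,v)|\le m^2+(v-1)^2/v.$$

*Proof.* Since $H$ is odd in $m$, an upper bound suffices. Put $x=\sin(\omega m)/\omega$, $q=e^{-5(v-1)/3}$ and $z=\frac35(1-q)$. Then $|x|<1$, $z<1$ and $H=\frac65(m-x)+2xz$. Applying $\log t\le t-1$ to $t=(1+x)(1-z)$ gives

$$xz\le\{x-\log(1+x)\}+\{-z-\log(1-z)\}.$$

It therefore suffices to show that the following two functions are nonnegative:

$$A_1(m)=m^2-\tfrac65(m-x)-2x+2\log(1+x),\qquad A_2(v)=\frac{(v-1)^2}v+2z+2\log(1-z).$$

We have $A_1(0)=A_1'(0)=0$. Using $x''=-\omega^2x$ and $(x')^2=1-\omega^2x^2$,

$$A_1''=\frac{2x^2(11+4x)}{3(1+x)^2}\ge0.$$

Hence $A_1\ge0$.

Next, $A_2(1)=0$ and $A_2'=(2-3q+6q^2)/(2+3q)-v^{-2}$. So $A_2'$ has the sign of

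$$A_3(v)=\log\frac{v^2(2-3q+6q^2)}{2+3q}.$$

Here $A_3(1)=0$ and

$$\frac v2A_3'=1-\frac{5vq\,(3q^2+4q-2)}{18q^3+3q^2+4}.$$

This is nonnegative, because $0<5vq=q(5-3\log q)\le2q+3$ and

$$18q^3+3q^2+4-(2q+3)(3q^2+4q-2)=2(q-1)^2(6q+5).$$

Thus $A_2$ is minimized at $v=1$. ∎

Let $p$ be a smooth positive density with score $S=(\log p)'$, finite variance and finite Fisher information. Define

$$\mathcal C(p)=\mathbb E_p(S+y)^2=\mathbb E_py^2+\mathbb E_pS^2-2.$$

For $p=\mathcal N(m,v)$, this equals $m^2+(v-1)^2/v$.

**Lemma 4.** *For each $\delta>0$ there is $\eta_0>0$ such that, if $|S''|\le\eta\le\eta_0$ and $|S'''|\le\eta^2$ everywhere, then*

$$\big|\mathbb E_ph-\tfrac23\mathbb E_pS''\big|\le(1+\delta)\,\mathcal C(p)+\delta\eta.$$

*Proof.* Otherwise there is a sequence of counterexamples with $\eta\to0$ and $\mathcal C(p)\to c_\infty\in[0,\infty]$. Since $|\mathbb E_ph|=O(1+\sqrt{\mathcal C(p)})$, the limit $c_\infty$ is finite. So $\mathbb E_py^2$, $\mathbb E_pS^2$ and $\sup p\le\mathbb E_p|S|$ are bounded.

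By Chebyshev's inequality, $|y|$ and $|S(y)|$ are bounded on a set whose Lebesgue measure is bounded below. As $|S''|\le\eta$, it follows that $S(0)$ and $S'(0)$ are bounded. Along a subsequence, $S$ converges locally uniformly to an affine function. By tightness, $p$ converges locally uniformly to a normal density $p_\infty$. Then $\mathbb E_ph\to\mathbb E_{p_\infty}h$, and Fatou's lemma gives $\mathcal C(p_\infty)\le c_\infty$. If $c_\infty>0$, Lemma 3 gives a contradiction.

So $c_\infty=0$ and $p_\infty=\phi$. Both $\mathbb E_py^2$ and $\mathbb E_pS^2$ have lower limit at least one, and their sum tends to two. Hence $\mathbb E_py^2\to1$, and $y^2$ is uniformly integrable. Taylor's formula gives $(m,v)\to(0,1)$ with

$$S(y)=-\frac{y-m}v+r(y),\qquad r(y)=\frac{S''(0)}2(y^2-1)+O\big(\eta y^2\min(1,\eta|y|)\big).$$

For fixed $L$, the triangle inequality gives

$$\int_{-L}^L\Big(y-\frac{y-m}v\Big)^2p\le\big(\sqrt{\mathcal C(p)}+O_L(\eta)\big)^2.$$

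Take $L$ large and use $p\to\phi$. Eventually,

$$|H(m,v)|\le m^2+(v-1)^2/v\le(1+\delta)\,\mathcal C(p)+O(\eta^2).\tag{5}$$

Let $\zeta$ be the bounded solution of Stein's equation $v\zeta'-(y-m)\zeta=h-H(m,v)$. Since $h$ is Lipschitz, these solutions are uniformly bounded and converge pointwise to the solution $\zeta_0$ for $(m,v)=(0,1)$. From $\mathbb E_p[\zeta'+S\zeta]=0$ and uniform integrability,

$$\mathbb E_ph-H(m,v)=-v\,\mathbb E_p[r\zeta]=-\frac{S''(0)}2\mathbb E[\zeta_0(G)(G^2-1)]+o(\eta).$$

Gaussian integration by parts gives $4=\mathbb E[h(G)\mathrm{He}_3(G)]=-3\,\mathbb E[\zeta_0(G)(G^2-1)]$. The last display therefore equals $\frac23S''(0)+o(\eta)=\frac23\mathbb E_pS''+o(\eta)$. Together with (5), this is a contradiction. ∎

### C.2 Proof of the Theorem

**Step 1: A curve on which all designs are equally informative.** Tilt the conditional law of $Y(a)$ under $P_0$ by $e^{(2a-1)\eta_a(x)y}$, and tilt the law of $X$ by $e^{\eta_X(x)}$. Starting from zero, let the tilts solve

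$$\dot\eta_a=(\sigma_1+\sigma_0)/\sigma_a,\qquad\dot\eta_X=f_1-f_0,$$

with the right sides evaluated at the current tilt. The outcomes are bounded and the variances are bounded below. So the solution exists on a common interval for all $x$, with uniformly bounded derivatives of each order. We keep a short piece of this curve inside $\mathcal U$.

At each point of the curve, the score of one observation is $\psi$, and $\dot\theta=V^*$. Reparametrize the curve by its ATE $\vartheta$. The one-observation log-likelihood $l$ then has $l'=\psi/V^*$. Since

$$\mathbb E[\psi^2\mid X,A]=(f_1-f_0-\vartheta)^2+(\sigma_1+\sigma_0)^2$$

does not depend on $A$, we have $\mathbb El''=-1/V^*$ under every assignment probability.

Now fix $\pi^*$ and $\psi$ at one point of the curve. The mean of $\psi$ is affine in $\vartheta$, so differentiating twice gives $\mathbb E[l'(l''+l'^2)]=0$. Bartlett's identity $\mathbb E[l'''+3l'l''+l'^3]=0$ then yields

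$$\mathbb E_{\pi^*}l'''=2\mu_3/(V^*)^3.\tag{6}$$

Let $d_s$ be the supremum of $(\mathbb EN-sV^*)/\sqrt s$ over the curve. It is nonnegative by Proposition 1, and we may restrict attention to a subsequence on which it is bounded. Proposition 1 and (1) then show that $\bar\pi-\pi^*\to0$ in $L^2$, uniformly along the curve. For the log-likelihood $L$ of the stopped experiment, Wald's identity and (6) give, uniformly,

$$\mathbb E_\vartheta L'''=2s\mu_3/(V^*)^2+o(s).\tag{7}$$

**Step 2: The posterior.** Extend the model to all $\vartheta\in\mathbb R$ by composing with a smooth map into the parameter interval. Choose this map to be the identity near $\theta(P_0)$ and to have bounded derivatives. Give $\vartheta$ the prior $\mathcal N(\theta(P_0),s^{-2/5})$. Values where the map is not the identity contribute negligibly to every expectation below.

Let $p$ be the posterior density of $y=\sqrt s(\widehat\theta-\vartheta)$ given the data and the external randomization. Its score satisfies

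$$-S'=\frac{-L''+s^{2/5}}s,\qquad S''=-\frac{L'''}{s^{3/2}},\qquad S'''=\frac{L''''}{s^2}.$$

So $|S''|\le\eta$ and $|S'''|\le\eta^2$ hold with $\eta=K(1+N/s)/\sqrt s$ for a constant $K$.

By Step 1, $L''+N/V^*$ is a stopped martingale with bounded increments. It has mean zero and variance $O(s)$. Also $\mathcal C(p)=\mathbb E_p[y^2-S']-2$, and $\mathbb Ey^2\le1$ up to a negligible term. Writing $V_0=V^*(P_0)$, we obtain

$$\mathbb E\,\mathcal C(p)\le\frac{d_s/V_0+o(1)}{\sqrt s}.\tag{8}$$

**Step 3: Applying Lemma 4.** On the event $\mathcal E=\{\eta>\eta_0\}$, $N$ is at least a constant times $s^{3/2}$. The martingale variance bound gives

$$\mathbb E[\mathcal C(p)\mathbb 1_{\mathcal E}]\ge\mathbb E\big[(N/(sV^*)-2)\mathbb 1_{\mathcal E}\big]-O(s^{-1/2}).$$

By (8), $\mathbb E[N\mathbb 1_{\mathcal E}]=O(\sqrt s)$. Hence $\mathbb P(\mathcal E)$ and $\mathbb E[|S''|\mathbb 1_{\mathcal E}]$ are $O(1/s)$.

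Use $|\mathbb E_ph|\le\mathcal C(p)+O(1)$ on $\mathcal E$, and Lemma 4 on its complement. Since $\mathbb E\eta=O(s^{-1/2})$ and $\delta$ is arbitrary,

$$\big|\mathbb Eh(y)-\tfrac23\mathbb ES''\big|\le\mathbb E\,\mathcal C(p)+o(s^{-1/2}).$$

Substituting (7) and (8),

$$d_s\ge\Big|\frac{4\mu_3(P_0)}{3V_0}+V_0\sqrt s\,\mathbb Eh(y)\Big|-o(1).$$

In case (i), $\mathbb Eh(y)$ is negligible because $h$ is odd. In case (ii), $\mathbb Eh(y)$ is the same, up to a negligible term, for $P_0$ and its mirror image. These two laws have the same $V^*$ and opposite $\mu_3$, so the larger of the two bounds is at least $4|\mu_3|/(3V_0)-o(1)$. Dividing by $\sqrt{V_0}$ proves (2). ∎

## D Proof of Theorem 2

All bounds in this proof hold on every path, uniformly in $k$ and $\vartheta\in[-1,1]$, once $s$ exceeds an absolute constant.

**Step 1: Pathwise bounds.** While (3) holds, $1/2\le a\le2\sqrt\ell$ and $|y_t|\le4\sqrt\ell$. A sampling move therefore changes each of the five coordinates by $\widetilde O(1)$. Up to round $t_1$,

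$$\rho,B=s(1+O(1/\ell)),\qquad C=\widetilde O(s),\qquad D=ks^{3/2}/2+\widetilde O(s).$$

So the procedure reaches the exchanges. The first has $\tau_1^2=ks^{3/2}+\widetilde O(s^{4/3})$ and $b_1=\widetilde O(s^{1/4})$.

An exchange would set $\widehat C$ to zero if it left $a$ unchanged. After an exchange, $\widehat C$ is thus $\widetilde O(1)$ times the change in $B$. It follows that $b_2=\widetilde O(s^{1/12})$. Likewise, the two exchanges together would set $\widehat D$ to zero if they left $a$ unchanged. After both exchanges,

$$\widehat C=\widetilde O(s^{2/3}),\qquad\widehat D=\widetilde O(s^{3/4}).\tag{9}$$

Every move changes $B$ and $\rho$ by a factor $1+o(1)$. Every visited state, including the last, satisfies (3) up to factors of two. For complex $|w|\le2\ell^2/\sqrt B$, we have $|R(w)|=\widetilde O(sB^{-5/2})=o(1)$. Hence

$$|\Gamma(w)|\le1\quad\text{for }|w|\le2\ell^2/\sqrt B.\tag{10}$$

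**Step 2: The moves preserve the transform.** A sampling move multiplies $M_\theta(w)$ by $e^{-xE_t}(1+y_tw)$, where $x=a(\theta-\widehat m)w$. By Assumption 1, the conditional mean of this factor is

$$(1+x)\int_0^{\ell^2}e^{-(1+x)t}\,dt+e^{-(1+x)\ell^2}=1.\tag{11}$$

An exchange multiplies $M_\vartheta(w)$ by $e^{\xi x-x^2/2}$, where now $x=bw+\tau w^2/2$. For $|w|\le\ell/\sqrt B$ we have $x=o(1)$. The mean of this factor is then $1+O(e^{-\ell^2/4})$, the error coming only from the truncation of $\xi$.

To each state attach the real function

$$\mathcal I_\vartheta(z)=\frac s{2\pi}\int_{Bu^2\le\ell^2}e^{-iusz}M_\vartheta(iu)\,du.$$

Call a function of $(z,\vartheta)$ *small* if it and its first five $\vartheta$-derivatives are uniformly negligible. Each derivative multiplies the integrand by $iu\rho$, which costs only a power of $s$.

For one move, let $\widetilde{\mathcal I}$ be the integral with the new transform and the old range of integration. Define the defect of the move as

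$$d=\widetilde{\mathcal I}-\mathcal I^{\rm new}\quad\text{(sampling)},\qquad d=\widetilde{\mathcal I}-\mathcal I^{\rm new}+\mathcal I^{\rm old}-\mathbb E_\xi\widetilde{\mathcal I}\quad\text{(exchange)}.$$

For every $\vartheta$, the defect can be computed from the observed path. Between the two integration limits, (10) gives $|M_\vartheta(iu)|\le e^{1-\ell^2/4}$. So every defect is small.

At $\vartheta=\theta$, the conditional mean of $\mathcal I^{\rm new}+d$ is exactly $\mathcal I^{\rm old}$. The number of moves is at most $5s+3$, so

$$\mathbb E\Big[\mathcal I^{\rm final}_\theta+\sum d_\theta\Big]=\mathcal I^{\rm initial}_\theta.\tag{12}$$

**Step 3: The initial and final states.** Let $B_0=s^2/(s+1)$. A variable with density $g$, multiplied by $s$, has characteristic function

$$e^{-B_0u^2/2}\,\mathbb E\exp(-k^{1/2}s^{3/4}\xi u^2/2).$$

For $B_0u^2\le\ell^2$, this differs negligibly from $\exp(-B_0u^2/2+ks^{3/2}u^4/8)$. Elsewhere it is at most $e^{-B_0u^2/4}$. Thus $g(z-\vartheta)-\mathcal I_\vartheta^{\rm initial}(z)$ is small.

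At the final state, (10) and Cauchy's estimate give $|c_j|\le e\,\ell^{-2j}$, with $c_0=1$. Also $|\mathrm{He}_j(x)|\le(|x|+\sqrt j)^j$. Therefore

$$\kappa(x)=\phi(x)(1+O(1/\ell))\ \text{ for }|x|\le\ell,\qquad|\kappa(x)|=O(\ell^2e^{2|x|}\phi(x))\ \text{ for }|x|>\ell.$$

Since $\int\kappa=1$, the density of $U$ is well defined and differs negligibly from $\kappa$ in $L^1$.

Let $p_\vartheta$ be the density of (4) given the path, when $\widetilde\theta$ has mean $\vartheta$. Replacing the density of $U$ by $\kappa$ changes $p_\vartheta$ by a small function. After this replacement, the Fourier transform of $s\widehat\theta$ is

$$e^{iu(Z+\rho\vartheta)-Bu^2/2}\sum_{j\le\ell^2}c_j\big(iu\sqrt{B/2}\big)^j.$$

For $Bu^2\le\ell^2$, this differs from $M_\vartheta(iu)$ by $O(\ell^{-\ell^2})$. Elsewhere it is $O(\ell^2e^{|u|\sqrt B-Bu^2/2})$. So $\mathcal I^{\rm final}_\vartheta-p_\vartheta$ is small.

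**Step 4: The correction.** Let $I=[-30\sqrt\ell,30\sqrt\ell]$ and define

$$e_\vartheta(z)=\begin{cases}g(z-\vartheta)-\mathcal I^{\rm initial}_\vartheta(z)+\sum d_\vartheta(z)+\mathcal I^{\rm final}_\vartheta(z)-p_\vartheta(z),&z\in I,\\ g(z-\vartheta)-p_\vartheta(z),&z\notin I.\end{cases}$$

By (12), $\mathbb E[p_\theta(z)+e_\theta(z)]=g(z-\theta)$ for all $z$.

On $I$, the function $e$ is small and $\phi(|z|+1)\ge s^{-500}$. For $z\notin I$, note that $|Z|\le21s\sqrt\ell$. So $g(\cdot-\vartheta)$ and $p_\vartheta$ are normal mixtures with means at most $25\sqrt\ell$ in absolute value and variances in $[s^{-2},2/s]$. It follows that $e_\vartheta(z)/\phi(|z|+1)$ is small on the whole line.

In particular, $\int e_\vartheta$ is small, and Fubini's theorem gives $\mathbb E\int e_\theta=0$. Set

$$r_\vartheta(z)=(s^2-1)\Big(e_\vartheta(z)-\frac{\mathbb 1_I(z)}{|I|}\int e_\vartheta\Big).\tag{13}$$

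On every path, $r_\vartheta$ integrates to zero and satisfies the conditions of Lemma 1. The reported estimator has density

$$\mathbb E\big[(1-s^{-2})p_\theta(z)+s^{-2}\{\phi(z-\theta)+r_\theta(z)\}\big]=(1-s^{-2})g(z-\theta)+s^{-2}\phi(z-\theta).$$

Finally, $T\le5s+1$, and the estimation phase uses $O(1+\rho_T^2/B_T)=O(B_T)=O(s)$ expected rounds. ∎

## E Proof of Theorem 3

Let $a_t,\widehat m_t,\widehat V_t$ be the values used in round $t$, and let $\rho_t,B_t,C_t,D_t$ be the state after it. Put $x_t=\Psi_t-\widehat m_t$ and $Q_t=B_t/\rho_t$. Except when $E_t$ is truncated, which has negligible probability, a sampling move gives

$$Q_t-Q_{t-1}=\frac{a_t^2(\widehat V_tE_t-x_t^2)}{\rho_{t-1}}+\widetilde O(\rho_{t-1}^{-2}).\tag{14}$$

The two exchanges together change $Q$ by

$$J=\frac{\tau_1\xi_1+\widetilde O(s^{2/3})}{\rho_{t_1}}=\widetilde O(s^{-1/4}).$$

We first prove (ii) and (iii), and may assume $\varepsilon\le1/12$. Write $X\prec Y$ if $\mathbb P(|X|>s^\eta Y)$ is negligible for every $\eta>0$, uniformly over rounds $t\le T$. The quantities that we bound are at most a power of $s$ on every path, so these bounds pass to expectations. They are also uniform in $k$.

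**Step 1: The weights.** Azuma's inequality and Assumption 2 give

$$\widehat m_t-\theta\prec t^{-1/2},\qquad\widehat V_t-V\prec t^{-1/2},\qquad\widehat\mu_{j,t}-\mu_j\prec t^{-1/4-\varepsilon}\quad(j=3,4).$$

Writing $\mathbb E_{t-1}$ for the expectation given the past, we get

$$\mathbb E_{t-1}x_t^2-V\prec t^{-1/2-2\varepsilon},\qquad\mathbb E_{t-1}x_t^j-\mu_j\prec t^{-1/4-\varepsilon}.\tag{15}$$

Each round lowers $\rho$ by at least one with conditional probability at least $e^{-2}$. So $\rho$ spends $\prec1$ rounds in any unit interval, and

$$\sum_{i\le t}\rho_i^{-2}\prec\rho_t^{-1},\qquad\sum_{i\le T}\rho_i^{-1}\prec1,\qquad\sum_{i\le T}\rho_i^{-1/2}\prec\sqrt s.$$

Apply Azuma's inequality until $\rho$ crosses each dyadic level. This shows that the martingale part of (14) sums to $\prec\rho_t^{-1/2}$.

The drift in (14) is $\prec t^{-1/2}/\rho_{t-1}+\rho_{t-1}^{-2}$. Since $\rho_t<s/2$ forces $s=\widetilde O(t)$, the drift sums to $\prec s^{-1/2}+\rho_t^{-1}$. With $\bar a=1/V$ before the exchanges and $\bar a=(1+J)/V$ after them, we conclude that

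$$a_t-\bar a\prec t^{-1/2}+\rho_{t-1}^{-1/2},\qquad Q_t-V\bar a\prec\rho_t^{-1/2}.\tag{16}$$

**Step 2: The higher cumulants cancel.** Consider $C_t+\rho_t\bar a^2\mu_3$. Its increment in a sampling move is $y_t^3-a_tE_t\bar a^2\mu_3$. The martingale parts sum to $\prec\sqrt s$. By (15) and (16), the drifts sum to $\prec s^{3/4-\varepsilon}$. The same bounds hold for $D_t-\rho_t\bar a^3\mu_4$. At round $t_1$, these two quantities differ from $\widehat C$ and $\widehat D$ by $\prec s^{3/4-\varepsilon}$.

Before the exchanges, this gives $\widehat C-s\mu_3/V^2\prec s^{3/4}$. Hence

$$b_1^2-\lambda^2\sqrt s/k\prec s^{1/3}.\tag{17}$$

After the exchanges, it combines with (9) to give

$$C_t\prec\rho_t+s^{3/4-\varepsilon},\qquad D_t\prec\rho_t+s^{3/4}.$$

By (16), we also have $s-\rho_t-t/V\prec s^{3/4}$, where $V\le1$. Outside an event of negligible probability, the only conditions in (3) that can fail are therefore the lower bound on $B$ and the bound on $C$. In either case,

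$$B_T,\ \rho_T\prec s^{1/2-2\varepsilon/3},\qquad T-sV\prec s^{3/4}.\tag{18}$$

The estimation phase thus costs $o(\sqrt s)$ expected rounds.

**Step 3: Counting rounds.** Let $\Phi=2\rho-B$. Up to a negligible term, $V$ times the conditional mean decrease of $\Phi$ in round $t$ is

$$V(2a_t-a_t^2\,\mathbb E_{t-1}x_t^2)=1-(1-Va_t)^2-Va_t^2(\mathbb E_{t-1}x_t^2-V).$$

An exchange raises $\Phi$ by $b^2$ in conditional mean. We have $\Phi_0=s+O(1)$, and $\mathbb E|\Phi_T|=o(\sqrt s)$ by (18). Optional stopping and (15) give

$$\mathbb ET=sV+V\,\mathbb E[b_1^2+b_2^2]+\mathbb E\sum_{t\le T}(1-Va_t)^2+o(\sqrt s).$$

By (16), the last sum differs from $(T-t_1)J^2$ by $\prec s^{1/4}$. Also $\mathbb EJ^2=(1+o(1))s^{-1/2}\,\mathbb Ek$. Together with (17) and (18), this yields

$$\mathbb EN=sV+V\sqrt s\ \mathbb E\big[(1+o(1))k+\lambda^2/k\big]+o(\sqrt s),\tag{19}$$

which proves (ii).

For (iii), the scores after the pilot still satisfy both assumptions, because $\delta_t$ is nonincreasing. Theorem 2 applies conditionally on the pilot. The moment estimates in Step 1 give $k-\max(|\lambda|,1/\ell)\prec s^{-1/12}$. So the expectation in (19) tends to $2|\lambda|$, and $2V|\lambda|\sqrt s=\frac43|\gamma|\sqrt n$. Every estimate depends on the process only through the rate constants in Assumption 2 and a lower bound on $V$, which gives the uniformity.

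**Step 4: Proof of (i).** The martingale strong law shows that the running mean and variance converge almost surely to $\theta$ and $V$. Fix $\delta\in(0,1)$. While $\rho_t\ge\delta s$, equation (14) gives $Q_t=1+o_p(1)$ uniformly, and then $s-\rho_t=t/V+o_p(s)$. In this range the conditions on $C$ and $D$ hold on every path, because $C=\widetilde O(s)$ and $D=\widetilde O(s^{3/2})$.

With probability tending to one, $\rho$ therefore reaches $\delta s$, and it does so at round $(1-\delta)sV+o_p(s)$. Since $a_t\ge1/2$, the remaining expected cost is $O(\delta s)$. The conditional expected cost is $O(s)$ on every path, so we may take expectations and let $\delta\to0$. ∎

## F Remaining Proofs

**Proof of Lemma 2.** Write $e_a=\widehat f_{t-1}(a,\cdot)-f_a$ and $\pi=\pi_t(1\mid\cdot)$. Then

$$\mu_{2,t}=V(\pi_t)+\mathbb E_X\frac{\{(1-\pi)e_1+\pi e_0\}^2}{\pi(1-\pi)}.$$

By (1), $\mu_{2,t}-V^*=O(\Delta_t^2)$. Given $X_t$, the third and fourth moments are Lipschitz in $(e_1,e_0,\pi)$, so their errors are $O(\Delta_t)$. Take $\delta_t=K\sup_{i\ge t}\Delta_i$ for a large constant $K$. The bound $\mathbb E\sup_{i\ge t}\Delta_i^p\le\sum_{i\ge t}\mathbb E\Delta_i^p$, for large $p$, gives Assumption 2 with any $\varepsilon<\varepsilon'$. ∎

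**Proof of Corollary 1.** Theorem 1 gives the lower bound. For the upper bound, use cell means and the plug-in Neyman probabilities, clipped at a level $c<\min\pi^*$ under $P_0$. Cell counts grow linearly except with exponentially small probability, so $\|\Delta_t\|_p=O(t^{-1/2})$ uniformly near $P_0$. Apply Lemma 2, Theorem 3(iii), and the continuity of $V^*$ and $\gamma$. ∎

**Proof of Proposition 2.** Start from $B=s$. Omit the exchanges and the conditions on $C$ and $D$. Expanding (11) to second order in $w$ shows that $X=Z+(\rho-s)\theta$ and $X^2+B$ are martingales. Report $(Z+\rho\widetilde\theta)/s$ with $\widetilde\theta\sim\mathcal N(\theta,B/\rho^2)$. This estimator is unbiased and has variance $\mathbb E[X_T^2+B_T]/s^2=1/s$. Steps 1 and 3 of Appendix E apply with $J=b_1=b_2=0$ and $B_T\prec s^{3/7}$, and give the stated cost. ∎

**Proof of Corollary 2.** Exactness follows from Theorem 2. Since $\mathbb E\xi=0$, a second-order expansion in the mixing variance gives $\sqrt s\,q_p(s)=z_p+O(s^{-1/2})$. By continuity, a suitable $s$ exists and equals $(z_{1-\alpha}+z_{1-\beta})^2/\Delta^2+O(1/\Delta)$. Apply Theorem 3(ii). ∎

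**Proof of Corollary 3.** Theorem 2 applies conditionally at the start of each run. The errors are therefore independent with known laws.

Given their mixing variances, the variables $S_j(\bar\theta_j-\theta)$ are distributed as a Brownian motion sampled at increasing times. Since $\sum s_i^{-2}<\infty$, the unit-variance component occurs only finitely often. The sampling times are thus almost surely $S_j+O(S_j^{7/8}\log S_j)$.

By Kolmogorov's integral test, a Brownian motion at time $u$ is eventually bounded in absolute value by $\sqrt{u(2\log\log u+4\log\log\log u)}$. Hence $S_j|\bar\theta_j-\theta|-u_j\to-\infty$. The maximum of this sequence is attained, so its law has no atoms. Take $x_\alpha$ to be the $(1-\alpha)$-quantile of this known law.

Each run satisfies Assumption 2 with the same constants, so Theorem 3(ii) gives $n_j\sim VS_j$. ∎
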